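# Coarse spaces for saddle point systems in a non-standard inner product

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a suitably scaled symmetric indefinite preconditioner, a saddle point system can be solved by Conjugate Gradients (CG). We ask whether this remains true when a coarse grid correction is added. The two-level spectrum is real whenever the preconditioner is applied an odd number of times, whereas an even number, as in a symmetric cycle, can produce nonreal eigenvalues. For one application and an exact coarse solve, we determine precisely when the spectrum is positive, so that CG applies. When it is, and the coarse space has block form, we locate every eigenvalue up to explicit factors. If the (1,1) block is positive definite and the coarse matrix is stabilized, CG applies for every block coarse space. Its rate is then bounded in terms of the Schur complement approximation and two weak approximation constants, without elliptic regularity, nested kernels or a coarse inf-sup condition.

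## 1 Introduction

Consider the linear system

$$\mathcal Kz=b,\qquad \mathcal K=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\tag{1}$$

of order $N=n+m$. Here $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $B\in\mathbb R^{m\times n}$ has rank $m$, $1\le m<n$, and $\ker A\cap\ker B=\{0\}$; see [1] for background. Bramble and Pasciak [4] found that a block preconditioner can make (1) symmetric and positive definite (SPD) in a computable inner product. A recent comparison of such methods is given in [9]. We work with the symmetric indefinite preconditioner of Schöberl and Zulehner [13]. Tani and Simoncini [14] showed that its preconditioned spectrum has a gap around 1, and they explained the gap by an inertia argument.

In these analyses, multigrid enters only inside the blocks of the preconditioner, and the estimates deteriorate if $A$ is approximated by a mere smoother. For an SPD problem one would then add a coarse space. *Can a coarse space be added to the whole system (1) without losing the real spectrum, the gap, and CG?*

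The resulting method is a two-grid method with the smoother of Braess and Sarazin [3], in the inexact form studied by Zulehner [18]. The classical theory of such methods requires elliptic regularity and sufficiently many smoothing steps; see [11]. Brenner, Li and Sung [5] dispense with full regularity, but still need sufficiently many steps. Chen [7] needs only one step, even for the V-cycle, provided that the kernels of the constraints are nested. Notay [12] gives an algebraic two-grid analysis of a transformed system, which encloses the eigenvalues in a region of the complex plane. We know of no earlier result giving a CG convergence bound for one smoothing step and arbitrary primal and dual coarse spaces.

In this paper we answer the question above. The reality of the spectrum depends on the parity of the number of smoothing steps (Theorem 3). With one step, its positivity is decided by a coarse inertia count (Proposition 4). For block coarse spaces that pass this test, we bound each eigenvalue from both sides (Theorem 6). For $A$ positive definite and a stabilized coarse matrix, we obtain a convergence bound for all block coarse spaces (Theorem 8). Throughout, the coarse problem is solved exactly. As in [13, 14], and unlike [7, 12], uniform bounds require a spectrally equivalent approximation of the Schur complement of the smoother.

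## 2 CG with a coarse space

Inequalities between symmetric matrices refer to their quadratic forms, and $\|v\|_G^2=v^TGv$. Let $\hat A$ and $\hat S$ be SPD, and set $S=B\hat A^{-1}B^T$. The preconditioner of [13], and our standing assumptions on it, are

$$\widehat{\mathcal K}=\begin{bmatrix}\hat A&B^T\\ B&S-\hat S\end{bmatrix},\qquad A<\hat A,\qquad \hat S<S\le\beta\hat S.\tag{2}$$

We write

$$F=\hat A-A,\qquad E=S-\hat S,\qquad \rho=\sqrt{1-1/\beta}.$$

Then $0<E\le\rho^2S$, and $\mathcal D=\widehat{\mathcal K}-\mathcal K=\operatorname{diag}(F,E)$ is SPD. We also need the iteration matrix $\mathcal M$ and the symmetric matrix $\mathcal B$ given by

$$\mathcal M=I-\widehat{\mathcal K}^{-1}\mathcal K=\widehat{\mathcal K}^{-1}\mathcal D,\qquad \mathcal B=\mathcal D\widehat{\mathcal K}^{-1}\mathcal K=\mathcal K-\mathcal K\widehat{\mathcal K}^{-1}\mathcal K=\mathcal K\mathcal M .\tag{3}$$

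In the following known result, the splitting at 1 is from [14, Proposition 2], and the rest is from [13].

**Theorem 1** *Let (2) hold. Then $\mathcal B$ is SPD, and the eigenvalues of $\widehat{\mathcal K}^{-1}\mathcal K$ satisfy*

$$0<\lambda_1\le\dots\le\lambda_n<1<\lambda_{n+1}\le\dots\le\lambda_N\le\beta(1+\rho).$$

By (3), the pencil $(\mathcal K,\mathcal B)$ has the eigenvalues $1/(1-\lambda_i)$. We can therefore choose a $\mathcal K$-orthogonal basis $z_1,\dots,z_N$ with

$$\mathcal Mz_i=(1-\lambda_i)z_i,\qquad z_i^T\mathcal Kz_i=\begin{cases}1,&i\le n,\\ -1,&i>n.\end{cases}\tag{4}$$

We first observe that the gap always extends further to the right of 1 than to the left.

**Lemma 2** *It holds that $\lambda_{n+1}-1>1-\lambda_n$.*

Proof: By (3), the largest and smallest eigenvalues of the pencil $(\widehat{\mathcal K},\mathcal D)$ are $1/(1-\lambda_n)$ and $1/(1-\lambda_{n+1})$. Let $z=[x;y]$ be an eigenvector for the smallest one, with $\|z\|_{\mathcal D}=1$. The vector $\tilde z=[x;-y]$ also has unit $\mathcal D$-norm. Hence

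$$\frac1{1-\lambda_n}+\frac1{1-\lambda_{n+1}}\ \ge\ \tilde z^T\widehat{\mathcal K}\tilde z+z^T\widehat{\mathcal K}z=2\left(x^T\hat Ax+y^TEy\right)>0,$$

which gives the claim. ♠

Let $\mathcal P\in\mathbb R^{N\times N_c}$ have full column rank, let the coarse matrix $\mathcal K_c$ be symmetric and nonsingular, and set $\mathcal R=\mathcal P\mathcal K_c^{-1}\mathcal P^T$. Performing $\nu\ge1$ smoothing steps with $\widehat{\mathcal K}$ and then a coarse correction gives the preconditioned matrix

$$\mathcal A_\nu=I-(I-\mathcal R\mathcal K)\mathcal M^\nu=I-(\mathcal K^{-1}-\mathcal R)\,\mathcal K\mathcal M^\nu .\tag{5}$$

Since $\mathcal M$ is nonsingular, moving some of the steps after the correction is a similarity transformation. In particular, symmetric cycles correspond to even $\nu$.

We speak of a *Galerkin* correction if $\mathcal K_c=\mathcal P^T\mathcal K\mathcal P$. In that case, let the columns of $W$ be a basis of $\ker(\mathcal P^T\mathcal K)$. The matrix $[\mathcal P,W]$ is nonsingular, and it transforms $\mathcal K$ by congruence into $\operatorname{diag}(\mathcal K_c,W^T\mathcal KW)$. Thus $\mathcal K^{-1}-\mathcal R=W(W^T\mathcal KW)^{-1}W^T$, and the spectrum of $I-\mathcal A_\nu$ consists of $N_c$ zeros and the eigenvalues of

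$$(W^T\mathcal KW)^{-1}\,W^T\mathcal K\mathcal M^\nu W.\tag{6}$$

**Theorem 3** *Let (2) hold.*

*(i) If $\nu$ is odd, then $\mathcal A_\nu$ is diagonalizable with real eigenvalues for every $\mathcal P$ and $\mathcal K_c$.*

*(ii) If $\nu$ is even and $\lambda_1+\lambda_{n+1}\ge2$, then $\mathcal A_\nu$ has real eigenvalues for every Galerkin correction.*

*(iii) If $\nu$ is even and $\lambda_1+\lambda_{n+1}<2$, then every nonreal number is an eigenvalue of $\mathcal A_\nu$ for some Galerkin correction with $N_c=1$.*

Proof: Let $t_i=(1-\lambda_i)^\nu$. In the basis (4), the bilinear form of $\mathcal K\mathcal M^\nu$ is diagonal, with entries $t_i$ for $i\le n$ and $-t_i$ for $i>n$. For odd $\nu$ these entries are all positive. By (5), $I-\mathcal A_\nu$ is then the product of a symmetric matrix and an SPD matrix, which proves (i).

In case (ii) we have $t_i\le t_1\le t_j$ for $i\le n<j$, so that $\mathcal G=t_1\mathcal K-\mathcal K\mathcal M^\nu\ge0$. The matrix (6) equals $t_1I-(W^T\mathcal KW)^{-1}W^T\mathcal GW$. Its eigenvalues are real, because this is true of any product of a symmetric and a positive semidefinite matrix.

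In case (iii), Lemma 2 gives $t_n<t_{n+1}<t_1$. For a nonreal $\xi$, consider the expansion

$$\frac{(t-\xi)(t-\bar\xi)}{(t_1-t)(t_n-t)(t_{n+1}-t)}=\frac{w_1}{t_1-t}+\frac{w_n}{t_n-t}+\frac{w_{n+1}}{t_{n+1}-t}.$$

The numerator is positive on the real axis, so the ordering of the poles gives $w_1,w_n>0>w_{n+1}$. Letting $t\to\infty$ shows that $w_1+w_n+w_{n+1}=1$. Define

$$p=\sqrt{w_1}\,z_1+\sqrt{w_n}\,z_n+\sqrt{-w_{n+1}}\,z_{n+1},\qquad z=(\mathcal M^\nu-\xi I)^{-1}p .$$

By (4), $p^T\mathcal Kp=1$. Moreover, $p^T\mathcal Kz$ is the value of the expansion at $t=\xi$, which is zero. With $\mathcal P=p$ we obtain

$$(I-\mathcal A_\nu)z=(I-pp^T\mathcal K)(p+\xi z)=\xi z .$$

Hence $1-\xi$ is an eigenvalue of $\mathcal A_\nu$. ♠

Case (iii) is the relevant one for a smoother with an accurate $\hat S$. Indeed, $\lambda_1$ is then small, and $\lambda_{n+1}\le\beta(1+\rho)<2$ if $\beta<4/3$. The usual practice of symmetrizing a cycle before passing it to CG can thus destroy the real spectrum. From now on we take $\nu=1$, and we denote by $i_-(G)$ the number of negative eigenvalues of $G$.

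**Proposition 4** *Let (2) hold. Then*

$$\mathcal A_1=(\mathcal D^{-1}+\mathcal R)\,\mathcal B,\qquad \mathcal B^{-1}=\mathcal D^{-1}+\mathcal K^{-1}.\tag{7}$$

*The number of nonpositive eigenvalues of $\mathcal D^{-1}+\mathcal R$, and of $\mathcal A_1$, is*

$$i_-(\mathcal K_c)-i_-(\mathcal K_c+\mathcal P^T\mathcal D\mathcal P).\tag{8}$$

*Suppose that the correction is Galerkin and that $\mathcal K_c$ has $n_c$ positive and $m_c$ negative eigenvalues. Then $\mathcal A_1$ has $N_c$ eigenvalues equal to 1, $n-n_c$ eigenvalues not larger than $\lambda_n$, and $m-m_c$ eigenvalues not smaller than $\lambda_{n+1}$.*

Proof: From (3) and (5), $\mathcal A_1=\widehat{\mathcal K}^{-1}\mathcal K+\mathcal R\mathcal B=(\mathcal D^{-1}+\mathcal R)\mathcal B$. For $\mathcal R=\mathcal K^{-1}$ we have $\mathcal A_1=I$, which gives the second identity. Since $\mathcal B$ is SPD, the eigenvalues of $\mathcal A_1$ have the same signs as those of $\mathcal D^{-1}+\mathcal R$.

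We count the positive eigenvalues of

$$\begin{bmatrix}\mathcal D^{-1}&\mathcal P\\ \mathcal P^T&-\mathcal K_c\end{bmatrix}$$

in two ways, using the additivity of inertia over Schur complements [10]. Eliminating the first block gives $N+i_-(\mathcal K_c+\mathcal P^T\mathcal D\mathcal P)$. Eliminating the second gives $i_-(\mathcal K_c)$ plus the number of positive eigenvalues of $\mathcal D^{-1}+\mathcal R$. This proves (8).

In the Galerkin case, (6) shows that the remaining $N-N_c$ eigenvalues are $1-1/\zeta$, where $\zeta$ runs through the eigenvalues of the pencil $(W^T\mathcal KW,W^T\mathcal BW)$. By Sylvester's law, $n-n_c$ of the $\zeta$ are positive and $m-m_c$ are negative. They are Rayleigh quotients of $(\mathcal K,\mathcal B)$, so they lie between $1/(1-\lambda_{n+1})$ and $1/(1-\lambda_n)$. The last claim follows. ♠

Apart from the eigenvalue 1 itself, every Galerkin correction therefore preserves the gap, and the interior bounds of [14, Proposition 4] remain valid. The spectrum is positive exactly when $\mathcal P^T\mathcal K\mathcal P$ and $\mathcal P^T\widehat{\mathcal K}\mathcal P$ have the same inertia. This is the hypothesis of [14, Proposition 2], imposed on the coarse space. See also Wathen [15] for the role of inertia in one-level splittings.

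When $\mathcal D^{-1}+\mathcal R$ is SPD, we can use it as an approximate inverse in standard preconditioned CG for the SPD system $\mathcal Bz=\mathcal D\widehat{\mathcal K}^{-1}b$, which is equivalent to (1). No solve with $\mathcal D$ is needed. The residual at $z$ is

$$r=\mathcal Ds=(b-\mathcal Kz)-\mathcal Ks,\qquad s=\widehat{\mathcal K}^{-1}(b-\mathcal Kz),$$

so the preconditioned residual is $s+\mathcal Rr$. Along a search direction $p$, the vectors $s$ and $r$ are updated using $\widehat{\mathcal K}^{-1}\mathcal Kp$ and $\mathcal Bp=\mathcal Kp-\mathcal K\widehat{\mathcal K}^{-1}\mathcal Kp$. An iteration thus costs one solve with $\widehat{\mathcal K}$, one coarse solve and two products with $\mathcal K$. The error $e_i$ is minimized in the same norm as in [13, 14], and

$$\|e_i\|_{\mathcal B}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^i\|e_0\|_{\mathcal B},\qquad \kappa=\frac{\lambda_{\max}(\mathcal A_1)}{\lambda_{\min}(\mathcal A_1)}.$$

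## 3 Two-level spectral estimates

We now coarsen the two groups of unknowns separately. Let $U\in\mathbb R^{n\times n_c}$ and $V\in\mathbb R^{m\times m_c}$ have full column rank, where empty matrices are allowed. Set

$$\mathcal P=\begin{bmatrix}U&0\\0&V\end{bmatrix},\qquad \mathcal K_c=\begin{bmatrix}A_c&B_c^T\\ B_c&-C\end{bmatrix},\qquad A_c=U^TAU,\quad B_c=V^TBU.\tag{9}$$

The matrix $C$ is either zero (the Galerkin case) or SPD (the *stabilized* case), and $\mathcal K_c$ is again assumed nonsingular. We define

$$\hat A_c=U^T\hat AU,\qquad T=B_c\hat A_c^{-1}B_c^T+C,\qquad \rho_c=\lambda_{\max}(T^{-1}V^TEV)^{1/2},$$

with $\rho_c=0$ if $V$ is empty. The matrix $T$ is SPD, because $Tq=0$ implies $\mathcal K_c[0;q]=0$. The blocks of $\mathcal R$ are denoted by $R_{ij}$.

**Lemma 5** *The matrix $\mathcal D^{-1}+\mathcal R$ is SPD if and only if $\rho_c<1$. In that case,*

$$(1-\rho_c)\,\mathcal N_c\le\mathcal D^{-1}+\mathcal R\le(1+\rho_c)\,\mathcal N_c,\qquad \mathcal N_c=\operatorname{diag}(F^{-1}+R_{11},\,E^{-1}).\tag{10}$$

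Proof: Since $\mathcal K_c$ is nonsingular, $A_c\ge0$ and $C\ge0$, we have $i_-(\mathcal K_c)=m_c$. For $t>0$ let $\mathcal D_t=\operatorname{diag}(F,t^{-2}E)$. The matrix $\mathcal K_c+\mathcal P^T\mathcal D_t\mathcal P$ has the SPD leading block $\hat A_c$, with Schur complement $t^{-2}V^TEV-T$. The count (8) for $\mathcal D^{-1}+\mathcal R$ used only that $\mathcal D$ is SPD, so it applies to $\mathcal D_t$ as well. It shows that $\mathcal D_t^{-1}+\mathcal R>0$ if and only if $t>\rho_c$. The choice $t=1$ gives the first claim.

Next, $R_{22}\le0$. Indeed, if $\mathcal K_c[u;q]=[0;V^Tg]$, then $g^TR_{22}g=q^TV^Tg=-u^TA_cu-q^TCq$.

Now let $\rho_c<t<1$ and $h=[f;g]$. We evaluate the positive form $\mathcal D_t^{-1}+\mathcal R$ at the two vectors $[t^{1/2}f;\,\pm t^{-1/2}g]$, and obtain

$$2|f^TR_{12}g|+t^{-1}|g^TR_{22}g|\le t\,h^T\mathcal N_ch .$$

On the other hand, $h^T(\mathcal D^{-1}+\mathcal R-\mathcal N_c)h=2f^TR_{12}g+g^TR_{22}g$. Since $t^{-1}>1$, the modulus of this quantity is at most $t\,h^T\mathcal N_ch$. Letting $t\to\rho_c$ proves (10). ♠

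To interpret $\mathcal N_c$, we compare $\mathcal Z=\ker B$ with a coarse counterpart $\mathcal Z_c$, which comes with a penalty $\pi$ defined on $\mathbb R^n$:

- In the Galerkin case, $\mathcal Z_c=\{v\in\operatorname{range}U: V^TBv=0\}$ and $\pi=0$.
- In the stabilized case, $\mathcal Z_c=\operatorname{range}U$ and $\pi(v)=\|V^TBv\|_{C^{-1}}$.

In both cases $\pi$ vanishes on $\mathcal Z$. The seminorm $|v|=(\|v\|_A^2+\pi(v)^2)^{1/2}$ is a norm on $\mathcal Z$ and on $\mathcal Z_c$, because $\mathcal K$ and $\mathcal K_c$ are nonsingular. We introduce the quadratic forms

$$d(u)^2=\min_{v\in\mathcal Z}\|u-v\|_{\hat A}^2,\qquad d_c(u)^2=\min_{v\in\mathcal Z_c}\left(\|u-v\|_{\hat A}^2+\pi(v)^2\right),$$

and the Rayleigh quotient

$$\frac{u^T(A+AF^{-1}A)u+d(u)^2}{u^T(A+AF^{-1}A)u+d_c(u)^2},\qquad 0\ne u\in\mathbb R^n.\tag{11}$$

Its numerator and denominator are positive definite, as the next proof shows. Let $\theta_1\le\dots\le\theta_N$ be the $n$ eigenvalues associated with (11), together with $m$ copies of 1. These numbers do not depend on $\hat S$.

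**Theorem 6** *Let (2) and (9) hold, with $\mathcal K_c$ nonsingular and $\rho_c<1$. Then the eigenvalues of $\mathcal A_1$, in increasing order, satisfy*

$$\frac{1-\rho_c}{1+\rho}\,\theta_i\ \le\ \lambda_i(\mathcal A_1)\ \le\ \frac{1+\rho_c}{1-\rho}\,\theta_i,\qquad i=1,\dots,N.\tag{12}$$

Proof: We also apply Lemma 5 with $U=I$, $V=I$ and $C=0$. Then $\mathcal R=\mathcal K^{-1}$, $T=S$, and the constant in (10) is at most $\rho$. Calling the resulting block diagonal matrix $\mathcal N$, we obtain from (7)

$$(1-\rho)\,\mathcal N\le\mathcal B^{-1}\le(1+\rho)\,\mathcal N .$$

The eigenvalues of $\mathcal A_1$ are those of the pencil $(\mathcal D^{-1}+\mathcal R,\mathcal B^{-1})$. By the Courant–Fischer theorem, (12) holds with $\theta_i$ replaced by the eigenvalues of $(\mathcal N_c,\mathcal N)$, or equivalently of $(\mathcal N^{-1},\mathcal N_c^{-1})$. The second diagonal blocks contribute $m$ ones, so it remains to examine the first blocks.

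Let the columns of $Z$ be a basis of $\mathcal Z_c$, and let $G$ be their Gram matrix in the norm $|\cdot|$. Eliminating the multiplier from the coarse system gives $R_{11}=ZG^{-1}Z^T$ in both cases. By the Woodbury formula,

$$(F^{-1}+R_{11})^{-1}=F-FZ(G+Z^TFZ)^{-1}Z^TF .$$

This yields the following identity, familiar from auxiliary space methods [16]:

$$x^T(F^{-1}+R_{11})^{-1}x=\min_{v\in\mathcal Z_c}J(x,v)^2,\qquad J(x,v)^2:=\|x-v\|_F^2+|v|^2.\tag{13}$$

The first block of $\mathcal N^{-1}$ is given by the same minimum over $\mathcal Z$. Finally, we substitute $u=\hat A^{-1}Fx$ and complete the square in $v$:

$$J(x,v)^2=u^T(\hat AF^{-1}\hat A-\hat A)u+\|u-v\|_{\hat A}^2+\pi(v)^2 .$$

Since $\hat AF^{-1}\hat A-\hat A=A+AF^{-1}A$, the quotient of the two minima is (11). ♠

If $\beta\to1$ with the other data fixed, both factors in (12) tend to 1, so the $\theta_i$ are the exact limits of the eigenvalues. Without a coarse space we have $\rho_c=0$ and $\theta_N=1$, and (12) returns the bound $1/(1-\rho)=\beta(1+\rho)$ of Theorem 1. The quotient (11) is a saddle point analogue of the sharp two-grid identity for SPD matrices [8]. The new term $d(u)^2$ accounts for the violation of the fine constraints by coarse vectors.

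We next show that each end of the spectrum is governed by a one-sided distance between $\mathcal Z$ and $\mathcal Z_c$. Define

$$\delta(\mathcal X,\mathcal Y)=\max_{v\in\mathcal X,\ |v|\le1}\ \min_{w\in\mathcal Y}\left(\|v-w\|_{\hat A}^2+\pi(v-w)^2\right)^{1/2},$$

and set $\delta=\delta(\mathcal Z,\mathcal Z_c)$ and $\delta_c=\delta(\mathcal Z_c,\mathcal Z)$.

**Proposition 7** *It holds that $|\theta_1^{-1/2}-\delta|\le1$ and $|\theta_N^{1/2}-\delta_c|\le1$.*

Proof: Let $c\ge1$ be the smallest number such that

$$\min_{w\in\mathcal Y}J(x,w)\le c\,\min_{v\in\mathcal X}J(x,v)\qquad\text{for all }x\in\mathbb R^n .$$

By (13), $c=\theta_1^{-1/2}$ for $(\mathcal X,\mathcal Y)=(\mathcal Z,\mathcal Z_c)$, and $c=\theta_N^{1/2}$ for the reverse pair. The function $J$ is a seminorm on pairs of vectors, and

$$J(0,w)^2=\|w\|_{\hat A}^2+\pi(w)^2,\qquad J(v,v)=|v|\le J(x,v).$$

Given $v\in\mathcal X$, choose $w\in\mathcal Y$ with $J(0,w-v)\le\delta(\mathcal X,\mathcal Y)|v|$. Then

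$$J(x,w)\le J(x,v)+J(0,w-v)\le\left(1+\delta(\mathcal X,\mathcal Y)\right)J(x,v),$$

so $c\le1+\delta(\mathcal X,\mathcal Y)$. Conversely, taking $x=v\in\mathcal X$ in the definition of $c$ gives a $w\in\mathcal Y$ with $J(v,w)\le c|v|$. Hence $J(0,w-v)\le J(v,w)+J(v,v)\le(c+1)|v|$, so $\delta(\mathcal X,\mathcal Y)\le c+1$. ♠

For $A$ positive definite, we can bound these distances by two constants that concern $U$ and $V$ separately:

$$\omega_U=\max_{x\ne0}\ \min_{v\in\operatorname{range}U}\frac{\|x-v\|_{\hat A}}{\|x\|_A},\qquad \omega_V=\max_{y\ne0}\ \min_{q\in\operatorname{range}V}\frac{\|y-q\|_{BA^{-1}B^T}}{\|y\|_S}.$$

They are weak approximation constants, in the sense of algebraic multigrid, for the SPD matrices $A$ and $S$. We write $S_c=V^TSV$.

**Theorem 8** *Let (2) and (9) hold, and let $A$ be SPD. In each of the following cases, $\mathcal K_c$ is nonsingular and $\mathcal D^{-1}+\mathcal R$ is SPD.*

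*(i) If $\sigma S_c\le C\le\tau S_c$ with $1\le\sigma\le\tau$, then, for arbitrary $U$ and $V$,*

$$\kappa\le4\beta\,\frac{\sqrt\sigma+\rho}{\sqrt\sigma-\rho}\left(1+\sqrt{1+1/\sigma}\;\omega_U\right)^2\left(1+\sqrt{1+\tau}\,(1+\omega_V)\right)^2 .$$

*In particular, the choice $C=3S_c$ gives*

$$\kappa\le20\,\beta\,(1+\omega_U)^2(3+2\omega_V)^2.\tag{14}$$

*(ii) If $C=0$ and $B_c\hat A_c^{-1}B_c^T\ge\gamma^2S_c$ with $\rho<\gamma\le1$, then*

$$\kappa\le4\beta\,\frac{\gamma+\rho}{\gamma-\rho}\,(1+\omega_U/\gamma)^2(1+\omega_V)^2 .$$

Proof: In both cases $A_c$ and $C+B_cA_c^{-1}B_c^T$ are SPD, so $\mathcal K_c$ is nonsingular. From $V^TEV\le\rho^2S_c$ we get $\rho_c\le\rho/\sqrt\sigma<1$ in case (i), and $\rho_c\le\rho/\gamma<1$ in case (ii). Positivity follows from Lemma 5. Since $(1+\rho)/(1-\rho)=\beta(1+\rho)^2\le4\beta$, Theorem 6 and Proposition 7 give

$$\kappa\le4\beta\,\frac{1+\rho_c}{1-\rho_c}\,(1+\delta)^2(1+\delta_c)^2 .$$

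It remains to estimate $\delta$ and $\delta_c$.

The $\hat A$-distance from a vector $x$ to $\ker(V^TB)$ is $\|V^TBx\|_{S_c^{-1}}$, which is thus at most $\|x\|_{\hat A}$. Likewise, $d(x)=\|Bx\|_{S^{-1}}$. By duality,

$$\min_{q\in\operatorname{range}V}\|B^T(y-q)\|_{A^{-1}}=\max\{y^TBx:\ V^TBx=0,\ \|x\|_A\le1\}.$$

Maximizing over $\|y\|_S\le1$, we obtain

$$\omega_V=\max\{d(x):\ V^TBx=0,\ \|x\|_A\le1\}.\tag{15}$$

Consider case (i). We have $\pi(w)^2\le\|w\|_{\hat A}^2/\sigma$ for all $w$, and so $\delta\le\sqrt{1+1/\sigma}\;\omega_U$. Next, any $v\in\mathcal Z_c$ can be written as $v=x+\eta$, with $V^TBx=0$ and $\|\eta\|_{\hat A}=\|V^TBv\|_{S_c^{-1}}\le\sqrt\tau\,\pi(v)$. By (15) and $A<\hat A$,

$$d(v)\le\omega_V\|x\|_A+\|\eta\|_{\hat A}\le\omega_V\|v\|_A+\sqrt\tau\,(1+\omega_V)\,\pi(v).$$

Since $\pi(v-w)=\pi(v)$ for $w\in\mathcal Z$, the Cauchy–Schwarz inequality gives

$$\delta_c^2\le\omega_V^2+\tau(1+\omega_V)^2+1\le(1+\tau)(1+\omega_V)^2 .$$

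This proves the first bound. For $\sigma=\tau=3$ it implies (14), because $4(2+\sqrt3)\cdot\frac43<20$.

In case (ii), (15) immediately gives $\delta_c\le\omega_V$. For $\delta$ we use the standard correction argument for mixed methods; cf. [17]. Let $x\in\mathcal Z$, let $v$ be its $\hat A$-orthogonal projection onto $\operatorname{range}U$, and put $e=x-v$. For $q\in\mathbb R^{m_c}$, the vector $\hat A^{-1}B^TVq$ has squared $\hat A$-norm $q^TS_cq$, and its projection onto $\operatorname{range}U$ has squared norm $q^TTq$. As $e$ is orthogonal to $\operatorname{range}U$,

$$|q^TV^TBe|^2\le q^T(S_c-T)q\;\|e\|_{\hat A}^2\le(\gamma^{-2}-1)\,q^TTq\;\|e\|_{\hat A}^2 .$$

Let $w\in\operatorname{range}U$ be the solution of $V^TBw=V^TBe$ of least $\hat A$-norm. The last inequality gives

$$\|w\|_{\hat A}^2=\|V^TBe\|_{T^{-1}}^2\le(\gamma^{-2}-1)\|e\|_{\hat A}^2 .$$

Then $v+w\in\mathcal Z_c$, and $\|x-v-w\|_{\hat A}^2=\|e\|_{\hat A}^2+\|w\|_{\hat A}^2\le\gamma^{-2}\|e\|_{\hat A}^2$. Hence $\delta\le\omega_U/\gamma$. ♠

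The one-level condition number bounds in [13, 14] are of order $\beta/\alpha$, where $\alpha$ is the minimum of $x^TAx/x^T\hat Ax$ on $\ker B$. Bound (14) keeps the linear dependence on $\beta$ and no longer contains $\alpha$.

We next examine whether the hypotheses are needed. The restriction $\rho<\gamma$ in (ii) is sharp. If $\hat S=S/\beta$ and $\gamma>0$ is the best constant, then $\rho_c=\rho/\gamma$. By Lemma 5, $\mathcal A_1$ then has a nonpositive eigenvalue whenever $\rho\ge\gamma$.

In case (i), consider a family of problems with bounded $\beta$ and bounded $\kappa$. Since $\rho_c\le\rho$ and $\theta_1\le1\le\theta_N$, Theorem 6 and Proposition 7 show that $\delta$ and $\delta_c$ are bounded. A bound on $\delta$ implies the weak approximation property of $U$ on $\ker B$. Moreover, take $x$ as in (15), and let $v$ be its $\hat A$-orthogonal projection onto $\operatorname{range}U$. Then $|v|\le1+\sqrt2\,\omega_U$ and $d(x)\le\omega_U+\delta_c|v|$, so that

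$$\omega_V\le\omega_U+(1+\sqrt2\,\omega_U)\,\delta_c .$$

Consequently, when $\beta$, $\tau$ and $\omega_U$ are bounded, $\kappa$ is bounded *if and only if* $\omega_V$ is bounded.

## 4 Examples

We illustrate the results with two examples, both treated analytically. The first has $n=2$ and $m=1$:

$$A=\begin{bmatrix}1/4&0\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0&1\end{bmatrix},\quad\hat A=I,\quad\hat S=\frac89,\qquad\mathcal M=\frac18\begin{bmatrix}6&0&0\\0&-1&1\\0&9&-1\end{bmatrix}.$$

Here $\beta=9/8$, $\rho=1/3$, and $(\lambda_1,\lambda_2,\lambda_3)=(1/4,\,3/4,\,3/2)$. Without a coarse space, $(\theta_1,\theta_2,\theta_3)=(1/4,\,1,\,1)$. The lower bound in (12) is then attained for $i=2$, and the upper bound for $i=3$.

Now take the Galerkin correction with $U=[3;1]$ and $V$ empty. The spectra for one and two smoothing steps are

$$\Lambda(\mathcal A_1)=\left\{1,\ \frac{11\pm\sqrt{41}}8\right\},\qquad\Lambda(\mathcal A_2)=\left\{1,\ \frac{25\pm\mathrm i\sqrt{39}}{32}\right\}.$$

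Thus the symmetric cycle can have nonreal eigenvalues even for a coarse space in block form. The nontrivial eigenvalues of $\mathcal A_1$, about $0.575$ and $2.175$, lie outside the gap $(3/4,\,3/2)$, in agreement with Proposition 4. The corresponding values from (11) are $(11\pm\sqrt{31})/9$, about $0.604$ and $1.841$.

The second example is the Stokes problem with no-slip boundary conditions on a bounded, connected Lipschitz polygon or polyhedron, which need not be convex. Consider shape-regular, quasi-uniform simplicial meshes of sizes $h\le H$, the first being a refinement of the second. On the fine mesh we use the MINI element, with pressures of zero mean. Then $\|v\|_A=\|\nabla v\|_0$ and $q^TBv=(\nabla q,v)$, where $\|\cdot\|_0$ is the $L^2$ norm.

Let $\hat A$ be a fixed multiple of $\operatorname{diag}(A)$, large enough that $A<\hat A$. With constants independent of $h$ and $H$,

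$$\|v\|_{\hat A}\simeq h^{-1}\|v\|_0,\qquad\|q\|_S=\sup_{v\ne0}\frac{(\nabla q,v)}{\|v\|_{\hat A}}\simeq h\|\nabla q\|_0,\qquad\|q\|_{BA^{-1}B^T}\le\|q\|_0.\tag{16}$$

The first relation follows by scaling. For the lower bound in the second, take $v$ equal on each element to $\nabla q$ times the bubble function. The third follows from $\|\operatorname{div}v\|_0\le\|\nabla v\|_0$. The same relations hold for the Taylor–Hood element on meshes where the Bercovier–Pironneau inequality [2] is valid. By the second relation, any uniform preconditioner for the Neumann Laplacian, suitably scaled, gives an $\hat S$ satisfying (2) with $\beta$ independent of $h$.

On the coarse mesh we use continuous piecewise linear functions for both velocity and pressure, with the same boundary and mean conditions. This pair is not inf-sup stable, and the two discrete kernels need not be nested. We take $C=3S_c$, which by (16) is a stabilization of Brezzi–Pitkäranta type [6]. A related block arises from the transformation in [12].

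Quasi-interpolation approximates every velocity or pressure $w$ in the coarse space with an $L^2$ error of order $H\|\nabla w\|_0$. Together with (16), this gives $\omega_U,\omega_V\lesssim H/h$. Bound (14) then yields

$$\kappa\lesssim\beta\,(H/h)^4 .$$

For a fixed coarsening ratio, CG with a single smoothing step therefore converges in the $\mathcal B$-norm at a rate independent of the mesh size. No regularity of the Stokes problem has been used, and $\beta$ need not be close to 1.

The positivity criterion for block coarse spaces and the condition number bounds concern two levels with an exact coarse solve. Identity (7) holds for every symmetric $\mathcal R$, so the spectrum remains real if that solve is replaced by any symmetric linear approximation. We have not shown that a recursive version retains a uniform condition number at linear cost.
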